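\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\hex}{\textsc{hex}}
\newcommand{\MinIR}{\textsc{MinIR}}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\List}{\mathit{List}}
\newcommand{\lp}[1]{\smallskip\noindent\textbf{#1.}}

\title{Computing Minimal Inconsistency Reasons\\ in Answer Set Programs and Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
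An inconsistency reason (IR) of an answer set program names input facts whose presence or absence excludes all answer sets. We determine the complexity of \emph{computing} a subset-minimal IR for a given inconsistent instance of a ground program. Under randomized polynomial-time reductions, the problem is $\FP^{\NP}$-complete for normal programs, and $\FP^{\Sigma^P_2}$-complete for disjunctive programs and for \hex-programs with polynomial-time external sources. As a first application, \emph{finding a minimal unsatisfiable subset of a CNF formula} is $\FP^{\NP}$-complete under the same reductions.

We then count solver calls. For $n$ input atoms, a randomized algorithm finds a minimal IR with $O(\sqrt n)$ calls in expectation. If the external source is a black box, and calls have polynomial size and no recursion through external atoms, then $\Omega(\sqrt{n/\log n})$ calls are necessary, and deterministic algorithms need $n$. As a second application, finding a maximal set in a general independence system takes $\Omega(\sqrt{n/\log n})$ rounds of polynomially many independence queries. This matches the upper bound of Karp, Upfal and Wigderson up to a factor $O(\sqrt{\log n})$.
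\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP), a problem is described by rules and an instance by facts~\cite{gl91}. \hex-programs add external atoms, whose truth values are supplied by sources outside the program~\cite{e16}. When an instance has no answer set, one wants to know which facts are responsible. Redl~\cite{redl} introduced \emph{inconsistency reasons (IRs)} for this purpose and used them to learn constraints across program components. A smaller IR excludes more instances, so subset-minimal IRs are of particular interest. Redl classified the problems of recognizing them and of deciding their existence. A solver, however, holds an inconsistent instance and has to \emph{produce} a reason for it.

The standard method drops literals one at a time and calls a solver after each attempt. Every call depends on the earlier answers. The question of this paper is whether this long sequence of dependent calls is inherent in the problem.

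The same question arises for \textbf{minimal unsatisfiable subsets (MUSes)} of CNF formulas. Finding a MUS is in $\FP^{\NP}$, and it is hard for the subclass $\FP^{\NP}_{\parallel}$ in which all oracle queries are asked at once; see~\cite{ct95,jm16}. To our knowledge, the gap between these bounds has remained open. The difficulty is that \emph{any} minimal set is an acceptable answer. We show that, with high probability, an entire adaptive oracle computation can be written into \emph{every} minimal set of a single instance.

We also ask how many calls are needed as a function of the number $n$ of input atoms. For randomized algorithms and black-box external sources, the answer is about $\sqrt n$. The instances behind this bound also determine the exponent of \textbf{parallel search in general independence systems}, which Karp, Upfal and Wigderson~\cite{kuw} placed between $1/3$ and $1/2$.

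The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and the search problem.
\item Section~\ref{sec:complexity} contains the main result: under randomized reductions, computing a minimal IR is complete for $\FP^{\NP}$ or $\FP^{\Sigma^P_2}$, depending on the program class.
\item Section~\ref{sec:mus} transfers the result to MUSes.
\item Section~\ref{sec:calls} gives the algorithm with $O(\sqrt n)$ expected calls and the black-box lower bounds.
\item Section~\ref{sec:parallel} gives the application to parallel search.
\item Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.
\item The proofs are collected in Appendix~\ref{sec:proofs}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\lp{Programs}
All programs are finite and ground. A rule has the form
\[a_1\vee\dots\vee a_k\leftarrow b_1,\dots,b_i,\naf b_{i+1},\dots,\naf b_j,\]
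with ordinary atoms in the head and ordinary or external atoms in the body. We write external atoms as $\&g[c_1,\dots,c_r]()$, listing their input atoms explicitly. Such an atom is true iff the Boolean function $g$, its \emph{source}, returns $1$ on the truth values of $c_1,\dots,c_r$. An interpretation $I$ is an \emph{answer set} if it is a minimal model of the rules whose bodies it satisfies~\cite{flp}. A program without answer sets is \emph{inconsistent}.

Programs without external atoms are called \emph{disjunctive}, and \emph{normal} if moreover $k\le1$ in all rules. Consistency is in $\NP$ for normal programs. It is in $\Sigma^P_2$ for disjunctive programs and for \hex-programs with polynomial-time sources~\cite{eg95,flp}.

\lp{Inconsistency Reasons}
Let $D$ be a set of atoms that occur in no rule head of $P$. An \emph{instance} is a set $F\subseteq D$. We call it inconsistent if $P$ together with the facts $F$ is inconsistent.

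\begin{definition}[\cite{redl}]
An \emph{IR} is a pair $(R^+,R^-)$ of disjoint subsets of $D$ such that every instance $F$ with $R^+\subseteq F$ and $R^-\cap F=\emptyset$ is inconsistent. It is \emph{minimal} if no atom can be removed from $R^+$ or $R^-$ without losing this property.
\end{definition}

The search problem \MinIR{} is: given $P$, $D$ and an inconsistent instance $F$, find a minimal IR with $R^+\subseteq F$ and $R^-\cap F=\emptyset$.

It is convenient to work with the atoms that an IR does not mention. Call $S\subseteq D$ \emph{free} if every instance that agrees with $F$ outside $S$ is inconsistent. Subsets of free sets are free. The solutions of \MinIR{} are exactly the pairs $(F\setminus S,\ D\setminus(F\cup S))$ in which $S$ is a subset-maximal free set.

\begin{example}
Let $P=\{\leftarrow a,\naf c;\ \leftarrow b\}$, $D=\{a,b,c\}$ and $F=\{a,b\}$. The maximal free sets are $\{b\}$ and $\{a,c\}$. They give the minimal IRs $(\{a\},\{c\})$ and $(\{b\},\emptyset)$.
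\end{example}

\lp{Reductions and Solver Calls}
The class $\FP^{\mathcal C}$ consists of the functions computable in polynomial time with adaptive queries to an oracle in $\mathcal C$~\cite{krentel}. A search problem belongs to it if some function in the class always returns a solution.

\begin{definition}
A search problem is \emph{$\FP^{\mathcal C}$-hard under randomized reductions} if every $f\in\FP^{\mathcal C}$ admits two polynomial-time algorithms, without oracles, as follows. The first maps an input $x$ and a random string to one instance of the search problem. Except with probability less than $2^{-|x|}$, the second computes $f(x)$ from $x$, the random string and \emph{any} solution of that instance.
\end{definition}

A \emph{solver call} submits a program and receives one of its answer sets, or $\bot$ if there is none. An algorithm must work whichever answer sets the solver chooses.

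\section{Complexity of Computing Minimal Inconsistency Reasons}\label{sec:complexity}

\subsection{The Obstacle to a Direct Encoding}

Independent $\NP$ questions are easy to encode: take one atom per question, and let a set be free iff all of its questions have the answer no. This breaks down when one question depends on another.

\begin{example}
Suppose that $\varphi_2$ is to be tested if $\varphi_1$ is unsatisfiable. Over $D=\{u,v\}$, we forbid the set $\{u\}$ if $\varphi_1$ is satisfiable, and $\{u,v\}$ if $\varphi_2$ is satisfiable. Then $\{v\}$ is a maximal free set as soon as one of the formulas is satisfiable. It determines neither answer.
\end{example}

A maximal set can thus avoid a question by omitting the atoms on which the question depends. We prevent this by spreading the information about each answer over the whole domain.

\subsection{Chains and Colorings}

We first bring oracle computations into a form with unique witnesses.

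\begin{definition}
A \emph{chain} with $m$ steps and witness length $\ell$ is a predicate $C(z_1,\dots,z_{d-1};y)$, where $1\le d\le m$, $z_i\in\{0,1\}^\ell\cup\{\bot\}$ and $y\in\{0,1\}^\ell$. It may hold only if $y$ starts with a fixed-length encoding of $d$. The chain is \emph{unambiguous} if there is a sequence $z^*_1,\dots,z^*_m$, its \emph{transcript}, such that each $z^*_d$ is the only $y$ satisfying $C(z^*_1,\dots,z^*_{d-1};y)$, or is $\bot$ if there is no such $y$.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $k\in\{1,2\}$ and $f\in\FP^{\Sigma^P_k}$. From $x$ one can construct, in randomized polynomial time, a chain with polynomially bounded $m$ and $\ell$. Its predicate is decidable in polynomial time, using an $\NP$ oracle if $k=2$. With probability at least $3/4$, the chain is unambiguous and $f(x)$ is computable from $x$ and its transcript in polynomial time.
\end{lemma}

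Next, each possible witness $y$ is assigned a coloring of the domain. Any set in which one color is noticeably underrepresented reveals $y$.

\begin{lemma}\label{lem:colors}
Let $\kappa\ge2$ be a power of two and $0<\eta\le1/\kappa$. There are a set $D$ of size $n=\mathrm{poly}(\ell,1/\eta)$ and colorings $\chi_y$ of $D$ with $\kappa$ colors, for $y\in\{0,1\}^\ell$, computable in time $\mathrm{poly}(n)$, such that:
\begin{enumerate}
\item[(i)] every color class has $n/\kappa$ elements;
\item[(ii)] for $y\ne y'$, a class of $\chi_y$ and a class of $\chi_{y'}$ share at most $(1/\kappa+\eta)\,n/\kappa$ elements;
\item[(iii)] given $S\subseteq D$, one can compute in time $\mathrm{poly}(n)$ a set $\List(S)\subseteq\{0,1\}^\ell$ containing every $y$ for which some class of $\chi_y$ has at most $|S|/\kappa-\eta n$ elements in $S$.
\end{enumerate}
\end{lemma}

\subsection{Encoding a Chain}

Given a chain, let $\kappa$ be the least power of two with $\kappa\ge2m$, put $\eta=1/(4\kappa m)$, and apply Lemma~\ref{lem:colors}. For $1\le d\le m$ let
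\[\tau_d=d\,\eta\,n\ \le\ n/(4\kappa).\]
A set $S\subseteq D$ is \emph{$d$-heavy for $y$} if it contains more than $\tau_d$ elements of \emph{every} color class of $\chi_y$. For an unambiguous chain, the intended family of free sets is
\[\cI^*=\{S\subseteq D\mid \text{for all $d$ with $z^*_d\ne\bot$, $S$ is not $d$-heavy for $z^*_d$}\}.\]
This family is closed under subsets. Its definition refers to the transcript, which the reduction does not know. The next definition replaces the transcript by what can be decoded from $S$ itself.

\begin{definition}\label{def:accept}
For $S\subseteq D$, define $z_1(S),\dots,z_m(S)$ in this order: $z_d(S)$ is the first $y\in\List(S)$ satisfying $C(z_1(S),\dots,z_{d-1}(S);y)$, or $\bot$ if the list contains none. The set $S$ is \emph{accepted} if there are $d$ and $y\in\{0,1\}^\ell$ such that $C(z_1(S),\dots,z_{d-1}(S);y)$ holds and $S$ is $d$-heavy for $y$.
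\end{definition}

The idea is that a set which is heavy at step $d$ must be large. If it is not heavy at an earlier step, it is short of some color of that step, and so it reveals the witness of that step. For such a set, failure to decode a witness shows that none exists. The negative oracle answers therefore need no certificates.

\begin{proposition}\label{prop:encoding}
For an unambiguous chain, the following holds.
\begin{enumerate}
\item[(i)] A set is accepted iff it is not in $\cI^*$.
\item[(ii)] If $S$ is maximal in $\cI^*$, then the entries $z^*_d\ne\bot$ are exactly those $y\in\List(S)$ for which some class of $\chi_y$ has at most $n/(4\kappa)$ elements in $S$.
\end{enumerate}
\end{proposition}

\subsection{Computational Complexity}

Acceptance is a $\Sigma^P_k$ property, and it can be expressed as consistency of a program. This yields the main result, which Table~\ref{tab} places next to the known ones.

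\begin{theorem}\label{thm:main}
Under randomized reductions, \MinIR{} is
\begin{enumerate}
\item[(i)] $\FP^{\NP}$-complete for ground normal programs, and
\item[(ii)] $\FP^{\Sigma^P_2}$-complete for ground disjunctive programs and for ground \hex-programs with polynomial-time sources.
\end{enumerate}
\end{theorem}

By the union bound, one random string works for all inputs of a given length. Hardness therefore also holds under deterministic reductions with polynomial advice.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Problem & Normal & Disjunctive and \hex & Source\\ \hline\hline
Recognizing an IR & $\mathsf{coNP}$ & $\Pi^P_2$ & \cite{redl}\\
Recognizing a minimal IR & $D^P_1$ & $D^P_2$ & \cite{redl}\\
Computing a minimal IR & $\FP^{\NP}$ & $\FP^{\Sigma^P_2}$ & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\caption{Completeness results for ground programs with polynomial-time sources. In the last row, an inconsistent instance is given and the reductions are randomized.}\label{tab}
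\end{table}

\section{Application: Minimal Unsatisfiable Subsets}\label{sec:mus}

A \emph{MUS} of a CNF formula is an unsatisfiable set of its clauses whose proper subsets are all satisfiable. In \MinIR{} the rules stay fixed, whereas a MUS may drop any clause. A gadget of Papadimitriou and Wolfe~\cite{pw88} removes this difference, because it makes the clauses that represent the rules indispensable.

\begin{theorem}\label{thm:mus}
Finding a MUS of an unsatisfiable CNF formula is $\FP^{\NP}$-complete under randomized reductions.
\end{theorem}

For instance, the lexicographically largest model of a formula can be read off an arbitrary MUS of one randomly constructed formula, with high probability. By contrast, a maximal \emph{satisfiable} set of clauses can be found with logarithmically many solver calls, by binary search on its size. Composing the reductions with a hypothetical algorithm shows what such a bound would mean here.

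\begin{corollary}
Suppose that MUSes, or minimal IRs of ground normal programs, can be found in randomized polynomial time with logarithmically many calls to a SAT solver that returns models. Then the same holds for every function in $\FP^{\NP}$.
\end{corollary}

\section{The Number of Solver Calls}\label{sec:calls}

\subsection{A Randomized Algorithm}

Let $n=|D|$. Although Theorem~\ref{thm:main} is evidence against logarithmically many calls, far fewer than $n$ suffice. One call decides whether $S$ is free: we add to $P$ rules that guess the atoms in $S$ and fix the other input atoms as in $F$.

Say that $v$ is \emph{blocked by $S$} if $S\cup\{v\}$ is not free. One call also finds $t$ blocked atoms in a set $A$, or shows that there are fewer. It uses $t$ renamed copies of $P$. Copy $i$ selects an atom $v_i\in A$, guesses the atoms in $S\cup\{v_i\}$ and fixes the others as in $F$. Constraints keep the $v_i$ distinct.

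We combine these calls with the random sampling idea of~\cite{kuw}.

\begin{algo}\label{alg}
Start with $S=\emptyset$ and $A=D$. While $|A|\ge16$, set $t=\lfloor\sqrt{|A|}/4\rfloor$ and do the following.
\begin{enumerate}
\item[(a)] Choose $k\in\{0,\dots,t\}$ uniformly, and then a uniformly random $k$-subset $Z$ of $A$. If $S\cup Z$ is free, move $Z$ from $A$ to $S$.
\item[(b)] As long as the solver finds $t$ atoms in $A$ that are blocked by $S$, delete them from $A$.
\end{enumerate}
Finally, add the remaining atoms of $A$ to $S$ one by one, skipping those that are blocked. Return $(F\setminus S,\ D\setminus(F\cup S))$.
\end{algo}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} returns a minimal IR and makes $O(\sqrt n)$ solver calls in expectation. Each call has polynomial size and consists of at most $\sqrt n$ copies of $P$ and additional normal rules.
\end{theorem}

\subsection{Lower Bounds for Black-Box Sources}

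Let $D=\{a_1,\dots,a_n\}$ and $F=\emptyset$, and consider the \hex-program
\[P_n=\{y_i\leftarrow\naf\bar y_i;\ \bar y_i\leftarrow\naf y_i\mid 1\le i\le n\}\cup\{\leftarrow\naf\&g[a_1,\dots,a_n,y_1,\dots,y_n]()\}.\]
An instance $S$ is consistent iff $g(S,y)=1$ for some $y\in\{0,1\}^n$.

The external atoms of a program are \emph{nonrecursive} if the ordinary atoms can be ranked so that, in each rule with a nonempty head, all head atoms have the same rank, ordinary body atoms have no larger rank, and inputs of external atoms have smaller rank.

\begin{definition}
A \emph{$q$-bounded algorithm} accesses $g$ in two ways only. It may make solver calls with at most $q$ external atoms, which are nonrecursive and have source $g$. Before each call and after the last one, it may evaluate $g$ at up to $q$ points. Its running time is unrestricted. It must solve \MinIR{} on $P_n$ for every $g$ that makes $\emptyset$ inconsistent.
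\end{definition}

Algorithm~\ref{alg} is $n$-bounded on $P_n$. For the remainder of the main text, let
\begin{equation}\label{eq:m}
\lambda=\lceil\log_2(8n^2q)\rceil,\qquad m=\bigl\lfloor\sqrt{n/(32\lambda)}\bigr\rfloor .
\end{equation}
If $q$ is polynomial in $n$, then $m=\Theta(\sqrt{n/\log n})$.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large.
\begin{enumerate}
\item[(i)] A randomized $q$-bounded algorithm with success probability at least $2/3$ needs at least $m/4-1$ calls in the worst case.
\item[(ii)] If $2nq<2^n$, a deterministic $q$-bounded algorithm needs $n$ calls in the worst case.
\end{enumerate}
\end{theorem}

By Markov's inequality, the expected number of calls of Algorithm~\ref{alg} is thus optimal in this model, for polynomial $q$, up to a factor $O(\sqrt{\log n})$. Dropping one literal at a time is exactly optimal among deterministic algorithms.

For (i), we let the source evolve through $2^m$ stages, driven by a binary counter. An answer set that is valid at one stage is likely to stay valid at all later ones, but a minimal IR is likely to be invalid at the very next stage. The first fact limits how often the output of an algorithm can change, and the second forces it to change often.

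\section{Application: Parallel Search in Independence Systems}\label{sec:parallel}

An \emph{independence system} is a nonempty family of subsets of an $n$-element set that is closed under subsets. Free sets form such a system. Karp, Upfal and Wigderson~\cite{kuw} studied how many rounds of parallel membership queries are needed to find a maximal member. For randomized algorithms with polynomially many queries per round, they proved the bounds $O(\sqrt n)$ and $\Omega((n/\log n)^{1/3})$. The systems behind Theorem~\ref{thm:lower} show that the exponent $1/2$ is the correct one.

\begin{theorem}\label{thm:parallel}
Let $n$ be sufficiently large and let $m$ be as in~\eqref{eq:m}. A randomized algorithm that makes at most $q$ membership queries per round, and finds a maximal member of every independence system on $n$ elements with probability at least $2/3$, needs at least $m$ rounds.
\end{theorem}

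\section{Discussion and Related Work}\label{sec:related}

\lp{Related work on inconsistency reasons}
Redl~\cite{redl} obtains IRs from meta-programs and from implication graphs, without requiring minimality. His complexity results concern decision problems. Theorem~\ref{thm:main} adds the search problem.

\lp{Related work on minimal sets}
The closest results are those of Chen and Toda~\cite{ct95} on selecting maximal solutions, and of Janota and Marques-Silva~\cite{jm16}, who show that logarithmically many SAT calls suffice when the number of minimal sets is constant. Our hardness result uses instances with many minimal sets. QuickXplain~\cite{junker} and progression~\cite{mjb13} find a minimal set of size $k$ with $O(k\log(1+n/k))$ calls, which is linear in $n$ in the worst case. Algorithm~\ref{alg} lowers the worst-case count by making larger calls; we make no claim about its running time in practice.

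\lp{Related work on the proof techniques}
Lemma~\ref{lem:chain} is a standard use of the isolation lemma~\cite{mvv}. Lemma~\ref{lem:colors} adapts the list decoding of Reed--Solomon codes concatenated with Hadamard codes~\cite{gs99,stv}. Kumar and Sivakumar~\cite{ks99} applied list decoding to $\NP$ witnesses, and Umans~\cite{umans} used dispersers to prove that minimum-\emph{size} problems are hard to approximate. The new step here is the use of increasing color thresholds, which make every subset-maximal set reveal an adaptive computation. Theorem~\ref{thm:lower} builds on the mind-change technique for bounded queries~\cite{beigel}.

\lp{Related work on parallel search}
The lower bound of~\cite{kuw} uses partition matroids. Khanna, Putterman and Song~\cite{kps} find matroid bases in $n^{1/2-\Omega(1)}$ rounds. Together with Theorem~\ref{thm:parallel}, this separates matroids from general independence systems.

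\section{Conclusion and Outlook}\label{sec:conclusion}

\lp{Summary}
Under randomized reductions, computing one minimal IR of a ground normal program, or one MUS, is as hard as any polynomial sequence of adaptive $\NP$ queries. For disjunctive programs the same holds one level higher. With randomization, $O(\sqrt n)$ solver calls suffice, and this is nearly optimal in the black-box model of Section~\ref{sec:calls}.

\lp{Outlook}
We do not prove hardness under uniform deterministic reductions; randomness is needed only for Lemma~\ref{lem:chain}. A factor $\sqrt{\log n}$ also remains between our bounds on the number of calls.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Sections~\ref{sec:complexity} and~\ref{sec:mus}}

We use two published results.
\begin{itemize}
\item \emph{Isolation}~\cite{mvv}. Give each of $r$ positions an independent uniform weight from $\{1,\dots,W\}$, and let the weight of a string be the total weight of its ones. Any fixed nonempty subset of $\{0,1\}^r$ has a unique lightest string with probability at least $1-r/W$.
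\item \emph{Polynomial reconstruction}~\cite{gs99}. Given $N$ distinct points of $\K^2$, where $\K$ is a finite field, and an integer $t>\sqrt{\ell N}$, one can list all polynomials of degree at most $\ell$ through at least $t$ of the points in time $\mathrm{poly}(N,\ell,|\K|)$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
By padding, assume that the machine for $f$ makes exactly $s\ge1$ queries on $x$. Assume also that a query $u$ has answer yes iff $V(u,w)$ holds for some $w\in\{0,1\}^r$. Here $r$ is polynomial in $|x|$, and $V$ is in $\mathsf P$ if $k=1$ and in $\mathsf{coNP}$ if $k=2$. Choose random weights with $W=4sr$.

The chain has $s$ blocks, each with one step for every $t=0,\dots,rW$ in increasing order. Given the entries of the blocks before block $i$, compute the $i$th query $u_i$ by simulating the machine. In this simulation, an earlier query is answered yes iff its block has an entry other than $\bot$. At step $t$ of block $i$, let $C$ hold for $y$ iff
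\begin{itemize}
\item all earlier entries of block $i$ are $\bot$, and
\item $y$ consists of the number of the step in the chain, followed by a string $w$ of weight $t$ with $V(u_i,w)$.
\end{itemize}

The queries of the actual computation do not depend on the weights. With probability at least $1-sr/W=3/4$, each of them that has a witness has a unique lightest one. In this case, induction over the steps shows that the chain is unambiguous: block $i$ contains the lightest witness of the $i$th actual query if there is one, and only $\bot$ otherwise. The transcript thus gives all oracle answers, and hence $f(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:colors}]
Let $\K$ be the field whose size is the least power of two above $16\ell/\eta^4$. Take the vector space $G=\mathbb F_2^{\log_2\kappa}$ as the set of colors, and fix a surjective $\mathbb F_2$-linear map $\pi\colon\K\to G$. Define
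\[D=\K\times\K\times G,\qquad h_y(\xi)=\sum_{i=1}^{\ell}y_i\xi^{i-1},\qquad \chi_y(\xi,\alpha,\beta)=\beta+\pi(\alpha\,h_y(\xi)).\]
Property (i) holds because $\beta$ ranges over $G$.

For $s\ne s'$ in $\K$ and uniform $(\alpha,\beta)$, the value $\pi(\alpha(s-s'))$ is uniform and independent of $\beta$. Therefore
\begin{equation}\label{eq:pair}
\bigl(\beta+\pi(\alpha s),\ \beta+\pi(\alpha s')\bigr)\text{ is uniform on }G^2.
\end{equation}
For $y\neq y'$, the polynomials $h_y$ and $h_{y'}$ agree at fewer than $\ell\le\eta|\K|$ points. Two classes thus share at most a fraction $1/\kappa^2+\eta/\kappa$ of $D$, which is (ii).

For (iii), consider real functions on $\K\times G$, with the average of the product as inner product. For $s\in\K$ and $j\in G$ let
\[\phi_{s,j}(\alpha,\beta)=1/\kappa-\mathbf 1[\beta+\pi(\alpha s)=j].\]
Then $\|\phi_{s,j}\|^2\le1/\kappa$, and for fixed $j$ these functions are pairwise orthogonal by~\eqref{eq:pair}. Let $\sigma_\xi$ be the indicator function of $\{(\alpha,\beta)\mid(\xi,\alpha,\beta)\in S\}$. Bessel's inequality, summed over $j$, gives $\sum_{s,j}\langle\sigma_\xi,\phi_{s,j}\rangle^2\le1$. Mark the point $(\xi,s)$ if $\langle\sigma_\xi,\phi_{s,j}\rangle\ge\eta/2$ for some $j$. The number $N$ of marked points is at most $4|\K|/\eta^2$.

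Suppose that class $j$ of $\chi_y$ has at most $|S|/\kappa-\eta n$ elements in $S$. Then
\[\frac1{|\K|}\sum_{\xi}\langle\sigma_\xi,\phi_{h_y(\xi),j}\rangle=\frac{|S|/\kappa-|S\cap\chi_y^{-1}(j)|}{n}\ge\eta .\]
Each summand is at most $1$, so $h_y$ passes through at least $t=\lceil\eta|\K|/2\rceil$ marked points. By the choice of $\K$,
\[t^2\ge\eta^2|\K|^2/4>4\ell|\K|/\eta^2\ge\ell N.\]
Polynomial reconstruction therefore finds $h_y$. We let $\List(S)$ consist of all $y$ whose polynomial is found.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encoding}]
We first prove a claim.

\smallskip\noindent\emph{Claim.} Let $|S|>\kappa\tau_d$, and suppose that for all $i<d$ with $z^*_i\ne\bot$, the set $S$ is not $i$-heavy for $z^*_i$. Then $z_i(S)=z^*_i$ for all $i<d$.

\smallskip
We use induction on $i$, so the earlier entries agree. If $z^*_i=\bot$, then no $y$ satisfies $C$ at step $i$, and $z_i(S)=\bot$. Otherwise, the number of elements of $S$ in some class of $\chi_{z^*_i}$ is at most
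\[\tau_i\le\tau_d-\eta n<|S|/\kappa-\eta n.\]
Hence $z^*_i\in\List(S)$. It is the only string that satisfies $C$ at step $i$, so $z_i(S)=z^*_i$. This proves the claim.

\smallskip
(i) Let $S\notin\cI^*$, and let $d$ be least such that $z^*_d\ne\bot$ and $S$ is $d$-heavy for $z^*_d$. Then $|S|>\kappa\tau_d$. By the claim, $S$ is accepted with $d$ and $y=z^*_d$.

Conversely, suppose that $S\in\cI^*$ is accepted with $d$ and $y$. Again $|S|>\kappa\tau_d$, so the claim gives $C(z^*_1,\dots,z^*_{d-1};y)$. Thus $y=z^*_d$, and $S$ is $d$-heavy for $z^*_d$. This contradicts $S\in\cI^*$.

\smallskip
(ii) For each $d$ with $z^*_d\ne\bot$, choose a class $L_d$ of $\chi_{z^*_d}$ with $|S\cap L_d|\le\tau_d\le n/(4\kappa)$. Adding an element outside all $L_d$ keeps $S$ in $\cI^*$. By maximality, $S$ contains all such elements. In particular, $|S|\ge n-mn/\kappa\ge n/2$. It follows that
\[|S|/\kappa-|S\cap L_d|\ge n/(4\kappa)\ge\eta n.\]
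So each $z^*_d\ne\bot$ is in $\List(S)$ and satisfies the stated condition.

Now let $y$ differ from all $z^*_d$. By Lemma~\ref{lem:colors}(ii), every class of $\chi_y$ has at least
\[\bigl(1-m(1/\kappa+\eta)\bigr)\frac n\kappa\ \ge\ \Bigl(\frac12-\frac1{4\kappa}\Bigr)\frac n\kappa\ >\ \frac n{4\kappa}\]
elements outside all $L_d$. These elements are in $S$, so $y$ does not satisfy the condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Membership.} A set $S$ is not free iff some instance that agrees with $F$ outside $S$ is consistent. This is an $\NP$ question in case (i) and a $\Sigma^P_2$ question in case (ii). Starting with $S=\emptyset$ and trying to add each atom once gives a maximal free set.

\smallskip\noindent\textbf{Hardness.} Let $k=1$ in case (i) and $k=2$ in case (ii), and let $f\in\FP^{\Sigma^P_k}$. On input $x$, construct $r=8|x|+8$ independent chains by Lemma~\ref{lem:chain}. Encode them over disjoint domains $D_1,\dots,D_r$, and let $D$ be their union. Call $S\subseteq D$ accepted if some $S\cap D_i$ is accepted in the sense of Definition~\ref{def:accept}.

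The entries $z_d(S\cap D_i)$ are computable in polynomial time, with an $\NP$ oracle if $k=2$. Acceptance is therefore a $\Sigma^P_k$ property. We construct a program whose consistent instances are exactly the accepted sets.

For $k=1$, the Cook--Levin construction gives a CNF formula $\Gamma(D,X)$ such that $S$ is accepted iff $\exists X\,\Gamma(S,X)$. The program has the rules $v\leftarrow\naf\bar v$ and $\bar v\leftarrow\naf v$ for $v\in X$. For each clause it has a constraint whose body says that the clause is false.

For $k=2$, we obtain in the same way a DNF formula $\Psi$ such that $S$ is accepted iff $\exists X\forall Y\,\Psi(S,X,Y)$. We use the saturation encoding of~\cite{eg95}. It consists of
\[v\vee\bar v\leftarrow\ \ (v\in X\cup Y),\qquad v\leftarrow\mathit{sat},\ \ \bar v\leftarrow\mathit{sat}\ \ (v\in Y),\qquad \leftarrow\naf\mathit{sat},\]
and a rule $\mathit{sat}\leftarrow T$ for each term $T$ of $\Psi$. In $T$, a literal $\neg v$ is written as $\bar v$ for $v\in X\cup Y$ and as $\naf v$ for $v\in D$.

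The empty set is never heavy. Hence $F=\emptyset$ is inconsistent for all random choices, and we have an instance of \MinIR. A set $S$ is free iff no $S\cap D_i$ has an accepted subset. If chain $i$ is unambiguous, Proposition~\ref{prop:encoding}(i) shows that the condition on $S\cap D_i$ is membership in the family $\cI^*$ of that chain. For every maximal free $S$, the set $S\cap D_i$ is then maximal in this family.

Proposition~\ref{prop:encoding}(ii) now gives the witnesses of chain $i$ in polynomial time and without an oracle. They carry their step numbers, so they determine the transcript. We compute a candidate for $f(x)$ from each chain in this way, using a default value if decoding fails, and return the most frequent candidate. By Hoeffding's inequality, more than half of the chains satisfy the conclusion of Lemma~\ref{lem:chain}, except with probability at most $e^{-r/8}<2^{-|x|}$.
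\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mus}]
For membership, try to delete each clause once.

For hardness, take $\Gamma(D,X)$ from the previous proof. Let its clauses be $\gamma_1,\dots,\gamma_s$, where we may assume that no clause contains a variable twice. Introduce variables $e_1,\dots,e_s$ and write $E_i=\bigvee_{j\ne i}e_j$. Let $\Gamma'$ consist of the clauses
\[\neg e_i\vee\neg e_j\ \ (i<j),\qquad \gamma_i\vee E_i\ \ (1\le i\le s),\qquad \neg l\vee\neg e_i\vee E_i\ \ (1\le i\le s,\ l\in\gamma_i).\]
The output formula consists of $\Gamma'$ and the clauses $u_a=\neg a\vee e_1\vee\dots\vee e_s$ for $a\in D$.

A model of $\Gamma'$ sets at most one $e_i$ to true. If it sets $e_i$ to true, it must satisfy $\gamma_i$ and falsify all literals of $\gamma_i$, which is impossible. The models of $\Gamma'$ are thus the models of $\Gamma$ with all $e_i$ false. Consequently, $\Gamma'\cup\{u_a\mid a\notin S\}$ is unsatisfiable iff no subset of $S$ is accepted, that is, iff $S$ is free. In particular, the output formula is unsatisfiable.

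Removing any one clause of $\Gamma'$ makes the output formula satisfiable, as the following assignments show. All $e$-variables not mentioned are false.
\begin{itemize}
\item Without $\neg e_i\vee\neg e_j$, set $e_i$ and $e_j$ to true.
\item Without $\gamma_i\vee E_i$, set $e_i$ to true and all literals of $\gamma_i$ to false.
\item Without $\neg l\vee\neg e_i\vee E_i$, set $e_i$ and $l$ to true and the other literals of $\gamma_i$ to false.
\end{itemize}
Every MUS therefore contains $\Gamma'$, and the atoms $a$ whose clause $u_a$ it omits form a maximal free set. We decode this set as before.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:calls} and~\ref{sec:parallel}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The set $S$ is always free, and a blocked atom stays blocked when $S$ grows. So $S$ is maximal on termination. The form of the calls was described before Algorithm~\ref{alg}.

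Consider an iteration that starts with $|A|=a$. Then $t\ge\sqrt a/8$ and $a\ge16t^2$. Let $p_k$ be the probability that $S\cup Z$ is free for a random $k$-subset $Z$ of $A$. We have $1=p_0\ge p_1\ge\cdots$.

If $p_t\ge1/2$, step (a) moves at least $t/4$ atoms in expectation.

Otherwise, let $B$ be the number of atoms in $A\setminus Z$ blocked by $S\cup Z$ if this set is free, and let $B=0$ if it is not. Adding a random further atom to $Z$ gives a random $(k+1)$-subset, so $\mathbb E[B\mid k]=(a-k)(p_k-p_{k+1})$. Summing over $k<t$ gives
\[\mathbb E[B]\ge\frac{(a-t)(1-p_t)}{t+1}\ge\frac{a-t}{4t}\ge3t.\]
Step (b) deletes at least $B-t$ atoms, hence at least $2t$ in expectation.

In both cases $|A|$ drops by at least $\sqrt a/32$ in expectation, and so $\sqrt{|A|}$ drops by at least $1/64$ in expectation. Since the total drop is at most $\sqrt n$, the expected number of iterations is at most $64\sqrt n$. Each iteration makes one call in (a) and one unsuccessful call in (b). Each successful call in (b) lowers $\sqrt{|A|}$ by at least $t/(2\sqrt a)\ge1/16$. The expected total is at most $144\sqrt n+15$ calls.
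\end{proof}

\lp{Preparation for Theorems~\ref{thm:lower} and~\ref{thm:parallel}}
Let $\lambda$ and $m$ be as in~\eqref{eq:m}, and assume $m\ge1$. Put
\[\theta_d=dm\lambda\quad(1\le d\le m+1),\qquad \delta=2n\,2^{-\lambda}\le\frac1{4nq}.\]
For $1\le d\le m$, draw a list $\cU_d$ of $2n\,2^{d\lambda}$ independent subsets of $D$. Each subset contains each atom independently with probability $2^{-1/m}$. A \emph{random family of level $d$} is
\[\cH_d=\{S\subseteq D\mid |S|\le\theta_d,\text{ or }S\subseteq U\text{ for some }U\in\cU_d\}.\]

\begin{lemma}\label{lem:random}
\begin{enumerate}
\item[(i)] A fixed set with more than $\theta_{d+1}$ elements lies in $\cH_d$ with probability at most $\delta$.
\item[(ii)] Fix $J\subseteq\{1,\dots,m\}$ and draw $\cH_d$ independently for $d\in J$. With probability $1-o(1)$ as $n\to\infty$, all maximal members of $\bigcap_{d\in J}\cH_d$ have more than $\theta_{m+1}$ elements. For $J=\emptyset$, the intersection is $2^D$.
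\end{enumerate}
\end{lemma}

\begin{proof}
(i) The probability is at most $2n\,2^{d\lambda}\,2^{-\theta_{d+1}/m}=\delta$.

(ii) A fixed set of size at most $\theta_d$ lies in no member of $\cU_d$ with probability at most $(1-2^{-d\lambda})^{2n2^{d\lambda}}\le e^{-2n}$. Except with probability $m2^ne^{-2n}$, every member of every $\cH_d$ thus lies in a member of $\cU_d$. In that case each maximal set has the form $\bigcap_{d\in J}U_d$ with $U_d\in\cU_d$.

There are at most $\prod_{d=1}^m2^{(d+1)\lambda}\le2^{2m^2\lambda}\le2^{n/16}$ such intersections. Each contains every atom independently with probability at least $1/2$. By Hoeffding's inequality, it has at most $n/4$ elements with probability at most $e^{-n/8}$. The union bound and $\theta_{m+1}\le2m^2\lambda\le n/16$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:local}
Let the external atoms of $Q$ be nonrecursive. Whether $I$ is an answer set of $Q$ depends on the source only through the values of these atoms under $I$.
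\end{lemma}

\begin{proof}
Let $Q'$ result from $Q$ by replacing the external atoms with their values under $I$. Then $I$ is a model of both programs or of neither, so assume that it is a model. It satisfies the bodies of the same rules in both; call these rules the reducts.

Suppose that $J\subsetneq I$ satisfies one of the two reducts. Let $h$ be the least rank at which $J$ and $I$ differ, and let $J'\subsetneq I$ agree with $J$ up to rank $h$ and with $I$ above. A reduct rule with head rank above $h$ has a head atom in $I$, and hence in $J'$. In every other reduct rule, $J$ and $J'$ agree on the ordinary atoms, and $I$, $J$, $J'$ agree on the external ones. So $J'$ satisfies the other reduct. Thus $I$ is an answer set of $Q$ iff it is one of $Q'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:local}, an answer set returned by a call stays valid as long as $g$ keeps its values at certain $q$ or fewer points. We call these the points of the answer. We may assume that the algorithm always makes exactly $T$ calls and never repeats one.

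\smallskip
(i) We may assume $m\ge2$. Regard each batch of direct evaluations as one more call, whose answer is the list of points evaluated together with their values. This gives $T'=2T+1$ calls.

\smallskip\noindent\emph{The sources.}
Let $w$ run from $0$ to $2^m-1$, written with $m$ bits, where bit $1$ is the most significant. Level $d$ is \emph{on} at stage $w$ if bit $d$ is $1$. Each increment switches one level $d$ on, switches all levels above $d$ off, and leaves the others unchanged. Whenever level $d$ is switched on, draw a fresh family $\cH_d$. Let $\cI_w$ be the intersection of the families that are on at stage $w$.

Every $S\subseteq D$ has a uniformly random \emph{key} in $\{0,1\}^n$. The key is drawn afresh in the step from $w$ to $w+1$ if $S\in\cI_w$, and is kept otherwise. Let $g_w(S,y)=1$ iff $S\notin\cI_w$ and $y$ is the current key of $S$. The free sets under $g_w$ are exactly the members of $\cI_w$.

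\smallskip\noindent\emph{Values rarely change.}
Condition on everything up to stage $w$, and fix a point $(S,y)$. We claim that its value changes at some later stage with probability at most $1/(4q)$.

If $S\in\cI_w$, the value is $0$, and it changes only if a key drawn later equals $y$. This has probability at most $2^{m-n}$. Since $m\le n/2$ and $4q\le2^\lambda\le2^{n/32}$, the claim holds in this case.

If $S\notin\cI_w$, the value changes only if $S$ becomes free later. Some level $d$ that is on excludes $S$, so $|S|>\theta_d$. This level excludes $S$ until a level $d'<d$ is switched on. Since $|S|>\theta_{d'+1}$, the fresh family $\cH_{d'}$ then excludes $S$ except with probability $\delta$, by Lemma~\ref{lem:random}(i). The argument repeats with $d'$ in place of $d$, fewer than $m$ times in all. The probability is thus at most $m\delta\le1/(4q)$.

Consequently, an answer that is valid at some stage later becomes invalid with conditional probability at most $1/4$.

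\smallskip\noindent\emph{The solver.}
For each possible call, the solver at stage $w$ repeats its answer from stage $w-1$ if that answer is still valid. Otherwise, and at stage $0$, it returns the first valid answer in a fixed order, or $\bot$ if there is none.

Fix a call and condition on everything up to some stage. The expected number of later invalidations of answers other than $\bot$ is at most $\sum_{i\ge1}4^{-i}=1/3$. Every other change replaces $\bot$, and any two such changes are separated by an invalidation. The expected number of later changes is therefore at most $1+2/3<2$.

\smallskip\noindent\emph{Counting changes.}
Run the algorithm at every stage with the same random string, which is chosen at stage $0$. Let $N_j$ be the number of maximal intervals of stages on which its first $j$ answers are constant. Then $N_0=1$. Within such an interval, call $j+1$ is fixed. Whether a stage starts an interval, and which call is then made, is determined at that stage. The preceding bound thus gives $\mathbb E[N_{j+1}]\le3\,\mathbb E[N_j]$. So the output changes at most $3^{T'}-1$ times in expectation.

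On the other hand, fix $w<2^m-1$. The sources and solvers are independent of the algorithm's random string. The outputs at stages $w$ and $w+1$ are therefore both correct with probability at least $1/3$. By Lemma~\ref{lem:random}(ii), all maximal free sets at stage $w$ have more than $\theta_{m+1}$ elements, except with probability $o(1)$. By Lemma~\ref{lem:random}(i), the level switched on next excludes an output of this size, except with probability $\delta=o(1)$. For large $n$, the two outputs hence differ with probability at least $1/4$.

We obtain $3^{2T+1}-1\ge(2^m-1)/4$. This gives $2T+1\ge(m-2)/2$, that is, $T\ge m/4-1$.

\smallskip
(ii) Suppose $T<n$. Start with the source $g=0$, under which all sets are free, and run the algorithm. Record for each of the $T$ calls a bit, which is $0$ iff the answer is $\bot$. Let $S$ be the maximal free set found.

If $S\ne\emptyset$, choose $y$ such that $(S,y)$ is neither a point of an answer nor evaluated directly in this run. This is possible because $(2T+1)q<2^n$. Set $g(S,y)=1$, which removes exactly $S$ from the family of free sets. Run the algorithm again, giving the old answers for as long as they are valid.

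The old answer sets and direct evaluations are still valid, but the output must change. So the first difference between the runs is an answer $\bot$ that has become an answer set, and the recorded bit string increases lexicographically. We can continue until $\emptyset$ is the only free set. This gives $2^n$ different bit strings of length $T$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
Assume $m\ge1$ and that the algorithm uses at most $m-1$ rounds. Fix its random string, draw $\cH_1,\dots,\cH_m$ independently, and let $\cI$ be their intersection.

Consider the simulated run in which a query $S$ in round $j$ is answered yes iff $|S|\le\theta_{j+1}$ and $S\in\cH_1\cap\dots\cap\cH_j$. The queries of round $j$ then depend only on $\cH_1,\dots,\cH_{j-1}$. If $|S|\le\theta_{j+1}$, the answer is correct for $\cI$, because $S\in\cH_d$ for all $d>j$. If $S$ is larger, the answer no is correct unless $S\in\cH_j$, which has probability at most $\delta$. The simulated run thus equals the real one except with probability $mq\delta=o(1)$.

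The simulated output does not depend on $\cH_m$. By Lemma~\ref{lem:random}(i), it is a member of $\cI$ with more than $\theta_{m+1}$ elements with probability at most $\delta$. By Lemma~\ref{lem:random}(ii), a smaller maximal member exists with probability $o(1)$. The algorithm therefore succeeds with probability $o(1)$ on the random system $\cI$, and so it fails the required bound on some fixed system.
\end{proof}

\end{document}
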